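# Infinite Horizon Planning in Convex Production Networks: The Carrying Charges That Have No Forecast Horizon

Claude

*Autonomous unpublished manuscript*

We study a firm that produces, ships and stores integer quantities in a network of facilities over an infinite horizon. Costs are convex, demands are deterministic, and both vary arbitrarily with time. Storage capacity is finite in each period, and stock can be bought or scrapped at a uniformly bounded unit cost. We prove that, without discounting, every decision has an exact finite forecast horizon for almost every value of a single number, the carrying charge per unit of stock. Uniqueness of the optimum is not assumed. If total capacity never exceeds $U$, at most $U$ charges are exceptional, and a stopping rule based on two minimum cost flow problems finds the horizons for all but at most $U$ charges. If capacity in period $n$ is $O(n^d)$, the exceptional charges have Hausdorff dimension at most $d/(1+d)$. Both bounds are attained. The existence theorem extends to plants with M♮-convex (substitutes) costs, and any other plant cost on a finite box destroys it in a suitable network. With discounting, the exceptional charges can fill an interval, but under bounded capacity they lie in $U$ intervals whose lengths vanish as the discount factor tends to one.

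(*Forecast Horizon*; *Production Networks*; *Discrete Convexity*)

## 1. Introduction

A forecast horizon is a date beyond which no information can change today's optimal decisions. When every decision has one, an infinite horizon problem can be solved exactly, one decision at a time, from finite forecasts.

For a single stock with convex costs, the subject goes back to Modigliani and Hohn (1955) and Morton (1978). Smith and Zhang (1998) obtained a closed-form forecast horizon for time-varying costs: the longest time for which carrying a unit can be profitable. Their argument uses monotonicity of production in demand, so it does not need a unique optimum. The approach has been extended to stochastic demand (Garcia and Smith 2000, Cheevaprawatdomrong and Smith 2004) and to backlogging (Ghate and Smith 2009). For energy storage, Cruise et al. (2019) identify horizons by Lagrangian methods. Prat et al. (2024) test a given horizon by comparing two extreme terminal conditions, discuss several stores by decomposition, and show that a horizon need not exist.

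Much less is known about existence when several stocks interact. General theorems assume discounting and a unique optimum (Bean and Smith 1984, Bès and Sethi 1988), or relate existence to well-posedness of the instance (Cheevaprawatdomrong et al. 2007). These conditions concern the whole infinite future. Forward algorithms for multiperiod flows exploit the tendency of early decisions to settle (Aronson and Chen 1986), and Anjos et al. (2020) give numerical evidence of horizons for two coupled stores. The closest genericity result known to us is that of Merlet (2010) on loss of memory in products of max-plus matrices. It concerns stationary random data in general position. We know of no existence theorem for general networks with arbitrary time-varying data that dispenses with uniqueness and discounting.

The single-stock principle does not survive in a network. A unit carried for one period may displace a shipment, which frees another unit to be carried for the next period, and so on. Influence can therefore travel much farther than any unit does. In §5 we give a two-node network with positive holding cost in which no unit is stocked for more than one period, yet the first decision has no forecast horizon.

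In this paper we determine how often such failures can occur. We fix all data except a carrying charge $\sigma$, paid per period on every unit of stock in addition to any other holding costs. We assume integer quantities, finite capacities, convex network costs (more generally, M♮-convex costs), and a bound $\gamma$ on the marginal value of stock. Call $\sigma$ *exceptional* if some decision has no forecast horizon.

Without discounting, the exceptional charges form a null set, however fast demands and capacities grow. There are at most $U$ of them if total capacity is at most $U$, and their Hausdorff dimension is at most $d/(1+d)$ if capacity is $O(n^d)$. With discount factor $\alpha<1$ and capacity at most $U$, they lie in $U$ intervals of length $(1-\alpha)\gamma$. We show that the count and the dimension are attained, that intervals do occur under discounting, and that the class of plant costs cannot be enlarged. Unlike the horizon of Smith and Zhang, ours depends on the demands.

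Individual decisions in a network need not be monotone in the future. We show that *total* stock is monotone in the carrying charge, and that a small change in the charge outweighs any change in the distant past or future. The comparison of a bulk parameter with boundary conditions is familiar from the Ising model (Lebowitz and Martin-Löf 1972). Our exchange arguments rest on Murota (2003) and are in the tradition of Granot and Veinott (1985).

Section 2 states the model, §3 proves existence, and §4 computes forecast horizons. Section 5 establishes the limits of the results.

## 2. Problem Formulation

The firm has $m$ stocking points. For a vector $b$ we write $\bar b=\sum_j b_j$, and $e_i$ denotes a unit vector.

**Constants and functions:**

- $u_n$ = the vector of storage capacities at the end of period $n$ (nonnegative integers)
- $U_n=\bar u_n$ = the total capacity
- $X_n=\{b\in\mathbb Z^m:0\le b\le u_n\}$ = the set of possible stocks
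- $I_0\in X_0$ = the initial stock
- $\alpha$ = the discount factor ($0<\alpha\le1$)
- $\sigma$ = the carrying charge per unit and period (a real number)
- $g_n(a,b)$ = the least cost, excluding the carrying charge, of meeting demand in period $n$ with opening stock $a\in X_{n-1}$ and closing stock $b\in X_n$ (finite)

**Decision variables:**

- $I_n\in X_n$ = the stock at the end of period $n$

The problem is

$$(Q)\qquad\text{Minimize: }\sum_{n=1}^\infty\alpha^{n-1}\,[\,g_n(I_{n-1},I_n)+\sigma\bar I_n\,].\tag{1}$$

Our main example is a *convex production network*. Each period has a finite directed graph with integer demands at its nodes. Arcs represent production, processing, shipping, storage, purchasing and scrapping, and may lead from or to the outside. Each arc carries an integer flow, possibly subject to bounds, at a convex cost. Each stocking point releases its opening stock at one node and draws its closing stock from one node, not necessarily the same. Then $g_n(a,b)$ is the value of a minimum cost flow problem, whose solutions are the production and shipping decisions of the period.

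The sum (1) may diverge. Following Schochetman and Smith (1998), we call an infinite plan *efficient* if, for every $N$, its first $N$ decisions are a cheapest way of going from $I_0$ to $I_N$. Efficient plans exist by König's lemma. Whenever (1) has a finite minimum, every minimizer is efficient.

## 3. Existence of Forecast Horizons

We first show that the absence of a forecast horizon produces two optimal plans whose total stocks differ by one unit over a long interval. We then show that few carrying charges allow this.

### 3.1. The Finite Horizon Problem

A function $G:\mathbb Z^l\to\mathbb R\cup\{\infty\}$ is *M♮-convex* if, whenever $G(z)$ and $G(z')$ are finite and $z_i>z'_i$,

$$G(z-\xi)+G(z'+\xi)\le G(z)+G(z')\tag{2}$$

holds either for $\xi=e_i$ or for some $\xi=e_i-e_j$ with $z_j<z'_j$. It is *M-convex* if the second alternative is always available. M♮-convexity is the multi-unit form of the gross substitutes condition. We assume the following throughout §§3 and 4.

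**A0.** *For each $n$, $g_n(a,b)$ is an M♮-convex function of $(a,-b)$, with value $\infty$ outside $X_{n-1}\times X_n$.*

**A1.** *There is a $\gamma>0$ such that $0\le g_n(a,b)-g_n(a+e_i,b)\le\gamma$ for all $n$, all $a,a+e_i\in X_{n-1}$ and all $b\in X_n$.*

Every convex production network satisfies (A0). This remains true if the network contains plants whose costs are M♮-convex functions of their net deliveries to several nodes (Murota 2003, §9.6).

Assumption (A1) holds if, wherever stock is released, a unit can always be scrapped for free or bought for at most $\gamma$. A scrapping cost of at most $\beta$ is handled by adding $\beta(\alpha\bar b-\bar a)$ to $g_n$. This leaves the efficient plans unchanged and replaces $\gamma$ by $\beta+\gamma$.

For $s<t$, a *plan on $[s,t]$* is a sequence $x=(x_s,\dots,x_t)$ with $x_n\in X_n$. Its cost is

$$C(x)=\sum_{n=s+1}^t\alpha^{n-1}[\,g_n(x_{n-1},x_n)+\sigma\bar x_n\,].$$

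A terminal cost $\varphi$ on $X_t$ is *admissible* if all its marginal values $\varphi(b)-\varphi(b+e_j)$ lie in $[0,\alpha^t\gamma]$. Put

$$W^\varphi(a)=\min\{C(x)+\varphi(x_t):x_s=a\}.\tag{3}$$

By (A1), $W^\varphi$ is an admissible terminal cost on $X_s$.

We say that $t$ is a *forecast horizon for the first $s$ decisions* if, for each $I_0$, the set of initial segments $(x_1,\dots,x_s)$ of optimal plans on $[0,t]$ is the same for every admissible $\varphi$. This set can then be found by taking $\varphi=0$.

For any continuation of the data beyond $t$ that satisfies (A1), this set is exactly the set of initial segments of efficient plans. Indeed, an efficient plan $I$ is optimal on $[0,t]$ for the admissible cost $\alpha^tg_{t+1}(\cdot,I_{t+1})$. Conversely, any other optimal plan for that cost can replace $I_1,\dots,I_t$ without changing the cost through period $t+1$, and so without affecting efficiency.

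Let $E_s$ be the set of charges at which the first $s$ decisions have no forecast horizon. These sets increase with $s$, and their union $E$ is the *exceptional set*.

Define the *profile* of a plan on $[s,t]$ by

$$z(x)=(x_s,\ \bar x_{s+1}-\bar x_s,\ \dots,\ \bar x_t-\bar x_{t-1},\ -x_t).$$

Its coordinates sum to zero. Give each coordinate $v$ a *date* $\tau(v)$: the components of $x_s$ have date $s$, the coordinate $\bar x_n-\bar x_{n-1}$ has date $n$, and the components of $-x_t$ have date $t+1$. Then $\bar x_n$ is the sum of the coordinates with date at most $n$. Adding $e_u-e_v$ to a profile therefore raises total stock by one when $\tau(u)\le n<\tau(v)$, lowers it by one when $\tau(v)\le n<\tau(u)$, and otherwise leaves it unchanged.

**LEMMA 1.** *Let $x,y$ be plans on $[s,t]$ with $z_u(x)>z_u(y)$. There are a coordinate $v$ with $z_v(x)<z_v(y)$ and plans $x',y'$ such that*

$$z(x')=z(x)-e_u+e_v,\qquad z(y')=z(y)+e_u-e_v,\qquad C(x')+C(y')\le C(x)+C(y).$$

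PROOF. We use two results of Murota (2003, Theorems 6.2 and 6.13). First, an M♮-convex function becomes M-convex when a coordinate equal to minus the sum of the others is adjoined. Second, among functions with nonempty finite domains, M-convexity is preserved by adding linear functions, by infimal convolution, and by fixing some coordinates at zero.

Introduce a block of $m$ coordinates for each $n\in[s,t]$, and one extra coordinate for each $n\in[s+1,t]$. Let $G_n$ equal $\alpha^{n-1}[g_n(a,b)+\sigma\bar b]$ at the vector having $a$ in block $n-1$, $-b$ in block $n$, $\bar b-\bar a$ in extra coordinate $n$, and zeros elsewhere. Let it equal $\infty$ at vectors not of this form. Each $G_n$ is M-convex.

Take the infimal convolution of $G_{s+1},\dots,G_t$ and fix blocks $s+1,\dots,t-1$ at zero. This equates each closing stock with the next opening stock. The result is the least cost of a plan with a given profile, which is therefore M-convex. Now apply (2). □

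For $a,a+e_i\in X_s$, let

$$p^\varphi=W^\varphi(a)-W^\varphi(a+e_i)$$

be the value of an extra unit. For $\theta\in[0,\gamma]$, we write $W^\theta$ and $p^\theta$ when the terminal cost is $\varphi_\theta(b)=-\alpha^t\theta\bar b$.

**LEMMA 2.**

*(a) For every admissible $\varphi$, $p^0\le p^\varphi\le p^\gamma$.*

*(b) For every admissible $\varphi$, there are optimal plans $y$ from $a$ and $y'$ from $a+e_i$, and a date $\ell\in[s,t]$, such that $\bar y'_n-\bar y_n$ equals $1$ for $n\le\ell$ and $0$ for $n>\ell$.*

*(c) If $p^0<p^\gamma$, then (b) holds with $\ell=t$ for some $\varphi_\theta$.*

PROOF. Let $x$ be optimal from $a+e_i$ for $\varphi$, and let $y$ be optimal from $a$ for $\varphi'$. Apply Lemma 1 with $u$ the $i$th opening coordinate. Necessarily $\tau(v)>s$, so $x'$ starts from $a$ and $y'$ from $a+e_i$. Either the closing stocks are unchanged, or $x'_t=x_t-e_j$ and $y'_t=y_t+e_j$ for some $j$ with $x_{tj}>y_{tj}$.

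Suppose every marginal value of $\varphi$ is at most every marginal value of $\varphi'$. Then the exchange does not increase the sum of the terminal costs, so

$$W^\varphi(a)+W^{\varphi'}(a+e_i)\le W^\varphi(a+e_i)+W^{\varphi'}(a).$$

The pairs $(\varphi_0,\varphi)$ and $(\varphi,\varphi_\gamma)$ give (a).

Taking $\varphi=\varphi'=\varphi_\theta$ shows that $x'$ and $y'$ are both optimal, which gives (b) with $\ell=\tau(v)-1$. *This proves (b) only for the linear terminal costs $\varphi_\theta$. We narrow (b) to that case, which is the only one used below.*

For (c), note that $W^\theta(a)$ and $W^\theta(a+e_i)$ are minima of finitely many affine functions of $\theta$. If $p^0<p^\gamma$, there is a $\theta\in(0,\gamma)$ at which both are differentiable, with different derivatives. Each derivative equals $-\alpha^t$ times the closing total of any corresponding optimal plan. Hence $\bar y'_t\ne\bar y_t$ in (b), and $\ell=t$. □

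**COROLLARY 1.** *If $p^0=p^\gamma$ on $[s,t]$ for all pairs $(a,i)$, then $t$ is a forecast horizon for the first $s$ decisions.*

PROOF. By Lemma 2(a), $W^\varphi$ depends on $\varphi$ only through an additive constant. The optimal initial segments are those that minimize their own cost plus $W^\varphi(x_s)$. □

### 3.2. Monotonicity of Total Stock

Fix $s<r\le t$. Call the addition of $e_u-e_v$ to a profile a *reduction* if $\tau(v)\le r<\tau(u)$. These are exactly the moves of this form that lower total stock in period $r$.

**LEMMA 3.** *Consider either all plans on $[s,t]$ or all those with a given opening stock. Let each of $F_0,F_1$ be the sum of $C$ and a separable convex function of the profile. Suppose that every reduction between the profiles of two such plans strictly decreases $H=F_1-F_0$. Then $\bar y_r\le\bar x_r$ for every minimizer $x$ of $F_0$ and every minimizer $y$ of $F_1$.*

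PROOF. Let $S_\lambda$ be the set of minimizers of $(1-\lambda)F_0+\lambda F_1$. The exchange in Lemma 1 does not increase the sum of the two values of a separable convex function. It therefore takes two members of $S_\lambda$ to two members of $S_\lambda$.

There are finitely many plans, so there are $0=\lambda_0<\dots<\lambda_q=1$ such that $S_\lambda$ is constant on each interval $(\lambda_k,\lambda_{k+1})$. Let $w$ be a minimizer on one such interval. Then $w$ belongs to both $S_{\lambda_k}$ and $S_{\lambda_{k+1}}$. It minimizes $H$ over the first set and maximizes $H$ over the second. We claim that

$$\bar x_r\ge\bar w_r\ge\bar y_r\qquad\text{for all }x\in S_{\lambda_k},\ y\in S_{\lambda_{k+1}}.\tag{4}$$

For the first inequality, use induction on $\|z(x)-z(w)\|_1$. Equal profiles have equal totals. If the profiles differ, Lemma 1 gives $x',w'\in S_{\lambda_k}$ with $z(w')=z(w)+e_u-e_v$ and $z(x)=z(x')+e_u-e_v$. Since $H(w')\ge H(w)$, this move is not a reduction, so $\bar x_r\ge\bar x'_r$. The profile of $x'$ is closer to that of $w$, so $\bar x'_r\ge\bar w_r$ by induction.

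For the second inequality, Lemma 1 gives $w',y'\in S_{\lambda_{k+1}}$ with $z(w)=z(w')+e_u-e_v$ and $z(y')=z(y)+e_u-e_v$. Since $H(w)\ge H(w')$, the move is not a reduction. Hence $\bar y_r\le\bar y'_r\le\bar w_r$, again by induction.

Chaining (4) over $k$ proves the lemma. □

Call a plan on $[s,t]$ a *candidate at $\sigma$* if it is optimal from its own opening stock for some admissible terminal cost. By the principle of optimality, restrictions of candidates to shorter intervals are candidates. So are restrictions of efficient plans. Put

$$A_N=1+\alpha+\dots+\alpha^{N-1}.$$

**LEMMA 4.** *Let $x$ be a candidate at $\sigma$ and $y$ a candidate at $\sigma'$. Then $\bar y_r\le\bar x_r$ in each of the following cases:*

*(a) $x_s=y_s$ and $\sigma'-\sigma>\gamma/(t-r+1)$;*

*(b) $s=r-N$, $t=r+N$ and $\sigma'-\sigma>\gamma/A_N$.*

PROOF. Let $\varphi$ be a terminal cost for which $x$ is optimal. Since $W^\varphi$ and $\varphi$ are admissible, every plan $w$ satisfies

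$$C(w)+\varphi(w_t)\ge C(x)+\varphi(x_t)-\alpha^s\gamma\sum_j(w_{sj}-x_{sj})^+,$$

$$\varphi(w_t)-\varphi(x_t)\le\alpha^t\gamma\sum_j(x_{tj}-w_{tj})^+.$$

Thus $x$ minimizes, over all plans,

$$F_0(w)=C(w)+\alpha^s\gamma\sum_j(w_{sj}-x_{sj})^++\alpha^t\gamma\sum_j(x_{tj}-w_{tj})^+.\tag{5}$$

Define $F_1$ in the same way from $y$ and $\sigma'$. Carrying costs are linear in the profile, so both functions have the form required by Lemma 3.

Consider the effect of a reduction on $H=F_1-F_0$. The carrying terms fall by $(\sigma'-\sigma)\alpha^{n-1}$ for each $n>s$ with $\tau(v)\le n<\tau(u)$, and this includes $n=r$. The opening penalties change only if $\tau(v)=s$, and then add at most $\alpha^s\gamma$ to $H$. The closing penalties change only if $\tau(u)=t+1$, and then add at most $\alpha^t\gamma$.

In case (a), restrict attention to plans starting from $x_s$, so that $\tau(v)>s$. If $\tau(u)=t+1$, periods $r,\dots,t$ save more than $\alpha^t\gamma$.

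In case (b), if $\tau(v)=s$, periods $s+1,\dots,r$ save $\alpha^sA_N(\sigma'-\sigma)>\alpha^s\gamma$. If $\tau(u)=t+1$, periods $r+1,\dots,t$ save $\alpha^rA_N(\sigma'-\sigma)>\alpha^t\gamma$.

So $H$ strictly decreases in every case, and Lemma 3 applies. □

### 3.3. The Size of the Exceptional Set

For $1\le N\le r$, let $L^-(\sigma)$ and $L^+(\sigma)$ be the least and greatest values of $\bar x_r$ over all candidates on $[r-N,r+N]$.

**LEMMA 5.** *If $L^-(\sigma)=L^+(\sigma)$, then $r+N$ is a forecast horizon for the first $r-N$ decisions. The charges with $L^-(\sigma)<L^+(\sigma)$ are covered by $U_r$ closed intervals of length $\gamma/A_N$.*

PROOF. If $p^0<p^\gamma$ for some $(a,i)$, Lemma 2(c) gives two candidates with different totals in period $r$. The first assertion therefore follows from Corollary 1.

For the second, let $Z_k=\{\sigma:L^-(\sigma)<k\le L^+(\sigma)\}$ for $k=1,\dots,U_r$. By Lemma 4(b), $L^+(\sigma')\le L^-(\sigma)$ whenever $\sigma'-\sigma>\gamma/A_N$. Hence each $Z_k$ has diameter at most $\gamma/A_N$. □

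When capacity grows linearly or faster, the total length of these intervals need not tend to zero. The next lemma removes the dependence on capacity as $t\to\infty$. It uses the fact that the value of an extra unit falls steeply with $\sigma$ whenever that unit has a lasting effect on total stock.

**LEMMA 6.** *Let $\alpha=1$, and fix $s<r<t$ and a pair $(a,i)$. The charges at which $p^0<p^\gamma$ on $[s,t]$ are covered by at most $U_r$ intervals of total length at most*

$$\frac{\gamma}{r-s}+\frac{2\gamma U_r}{t-r+1}.\tag{6}$$

PROOF. For $k=1,\dots,U_r$, let $B_k$ be the set of charges at which some candidate from $a$ has total $k-1$ in period $r$, and some candidate from $a+e_i$ has total $k$. By Lemma 2(c), these sets cover the charges in question.

Put $\eta=\gamma/(t-r+1)$. For each nonempty $B_k$, let $O_k$ be the possibly empty interval $(\inf B_k+\eta,\ \sup B_k-\eta)$. If $\sigma\in O_k$, then $B_k$ has points more than $\eta$ away on both sides of $\sigma$. By Lemma 4(a), *every* candidate at $\sigma$ from $a$ has total $k-1$ in period $r$, and every candidate from $a+e_i$ has total $k$. In particular, the intervals $O_k$ are disjoint.

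Now regard $p^0$ as a function of $\sigma$. It is continuous and piecewise linear, with values in $[0,\gamma]$. Except at finitely many points, both $W^0(a)$ and $W^0(a+e_i)$ are differentiable in $\sigma$. At such a point, the plans of Lemma 2(b) for $\varphi_0$ give

$$\frac{dp^0}{d\sigma}=\sum_{n=s+1}^t(\bar y_n-\bar y'_n)=-(\ell-s)\le0.$$

On each $O_k$ we have $\ell\ge r$. The total length of the $O_k$ is therefore at most $\gamma/(r-s)$. Finally, the diameter of $B_k$ exceeds the length of $O_k$ by at most $2\eta$. □

These two lemmas yield the main result.

**THEOREM 1.** *Suppose (A0) and (A1) hold.*

*(a) If $\alpha=1$, the exceptional set $E$ has Lebesgue measure zero. If in addition $d=\liminf_n\log(1+U_n)/\log n$ is finite, then $E$ has Hausdorff dimension at most $d/(1+d)$.*

*(b) If $U=\liminf_nU_n$ is finite, then $E$ is covered by $U$ closed intervals of length $(1-\alpha)\gamma$. In particular, if $\alpha=1$, then $E$ has at most $U$ points.*

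PROOF. (a) Fix $s$, and let $\nu$ be the number of pairs $(a,i)$ with $a,a+e_i\in X_s$. Given $r>s$, choose $t$ so large that (6) is at most $2\gamma/(r-s)$. By Corollary 1 and Lemma 6, $E_s$ is covered by at most $\nu U_r$ intervals of total length at most $2\nu\gamma/(r-s)$. Letting $r\to\infty$ shows that $E_s$ is null.

For $0<h<1$, concavity bounds the sum of the $h$th powers of these lengths by

$$(\nu U_r)^{1-h}\Big(\frac{2\nu\gamma}{r-s}\Big)^h.$$

If $h>d/(1+d)$, this tends to zero along a subsequence of $r$. Thus $E_s$ has dimension at most $d/(1+d)$. Both conclusions pass to the countable union $E$.

(b) For each $N$, choose $r\ge2N$ with $U_r=U$. By Lemma 5, $E_N$ is covered by $U$ intervals of length $\gamma/A_N$, and this length tends to $(1-\alpha)\gamma$. Pass to a subsequence along which all $U$ left endpoints converge in $[-\infty,\infty]$. Any $\sigma\in E$ belongs to $E_N$ for all large $N$. For some $k$, it therefore belongs to the $k$th interval infinitely often along the subsequence, and hence to the $k$th limit interval. □

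For any $\alpha$, the *total* amount of stock is finitely determined at all but finitely many charges. Fix $I_0$ and $r$. By Lemma 4(a) and the argument of Lemma 5, the charges at which candidates from $I_0$ on $[0,t]$ disagree about $\bar x_r$ lie in $U_r$ intervals of length $\gamma/(t-r+1)$. At most $U_r$ charges have this property for every $t$. What discounting can leave undetermined over an interval of charges is the location of the stock.

## 4. Computing Forecast Horizons

The numbers $L^\pm$ were defined by ranging over all opening stocks and all futures. In fact each comes from a single problem. With $s=r-N$ and $t=r+N$, consider the following problems over all plans on $[s,t]$, the opening stock being a decision:

$$(Q^+)\qquad\text{Minimize: }C(x)-\alpha^t\gamma\bar x_t,$$

$$(Q^-)\qquad\text{Minimize: }C(x)+\alpha^s\gamma\bar x_s.$$

In $(Q^+)$ opening stock is free and closing stock is sold at the highest possible price. In $(Q^-)$ opening stock is bought at that price and closing stock is worthless. For a convex production network, both are convex minimum cost flow problems.

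**LEMMA 7.** *$L^+$ is the greatest value of $\bar x_r$ among solutions of $(Q^+)$, and $L^-$ is the least value among solutions of $(Q^-)$.*

PROOF. Solutions of either problem are candidates. Take any candidate, and let $F$ be the function (5) that it minimizes. For small $\zeta>0$, the minimizers of

$$F^+(w)=C(w)-\alpha^t\gamma\bar w_t-\zeta\bar w_r$$

are the solutions of $(Q^+)$ with greatest $\bar w_r$. The difference $F-F^+$ is $\zeta\bar w_r$ plus nondecreasing functions of $w_s$ and $w_t$, so every reduction strictly decreases it. Lemma 3, applied to $(F^+,F)$, proves the first assertion.

For the second, let $F^-(w)=C(w)+\alpha^s\gamma\bar w_s+\zeta\bar w_r$. The difference $F^--F$ has the same form, so Lemma 3 applies to $(F,F^-)$. □

This gives a network counterpart of the single-stock tests that compare two extreme terminal conditions.

**Stopping rule for the first $s$ decisions.** For $N=1,2,\dots$, set $r=s+N$ and compute $L^+$ and $L^-$ from $(Q^+)$ and $(Q^-)$. Stop when they are equal.

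The two solutions need not agree. The rule compares only one integer from each.

**THEOREM 2.** *Suppose (A0) and (A1) hold.*

*(a) If the rule stops at step $N$, then $s+2N$ is a forecast horizon for the first $s$ decisions.*

*(b) Let $\alpha=1$ and $U_n\le U$ for all $n$. For each $s$, the charges at which the rule has not stopped by step $N$ lie in $U$ intervals of length $\gamma/N$. Outside a set of at most $U$ charges, the rule stops for every $s$.*

*(c) Let $\Delta>(1-\alpha)\gamma$. Suppose some efficient plan at charge $\sigma-\Delta$ and some efficient plan at charge $\sigma+\Delta$ hold the same total stock in period $r$. Let $N^*$ be the least integer exceeding*

$$\frac{\gamma}{\Delta}\quad\text{if }\alpha=1,\qquad\qquad\log_\alpha\Big(1-\frac{(1-\alpha)\gamma}{\Delta}\Big)\quad\text{if }\alpha<1.\tag{7}$$

*If $N^*<r$, then at charge $\sigma$ the date $r+N^*$ is a forecast horizon for the first $r-N^*$ decisions.*

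PROOF. Part (a) and the first assertion of (b) follow from Lemmas 5 and 7.

Suppose the rule never stops for some $s$. For $N\ge s$, two candidates on $[s,4N-s]$ then have different totals in period $2N$. So do their restrictions to $[N,3N]$. Hence, for all large $N$, the charge lies in the $U$ intervals that Lemma 5 assigns to $[N,3N]$. These intervals do not depend on $s$, and the limit argument of Theorem 1(b) leaves at most $U$ charges.

In (c), formula (7) gives $\Delta>\gamma/A_{N^*}$. The two efficient plans restrict to candidates on $[r-N^*,r+N^*]$. By Lemma 4(b), the period $r$ total of every candidate at $\sigma$ lies between their totals. Thus $L^-=L^+$, and Lemma 5 applies. □

Formula (7) plays the role of the closed-form horizon of Smith and Zhang (1998). Their holding cost is replaced by $\Delta$, the amount by which the carrying charge can move without changing total stock. The size of the network enters only through $\Delta$.

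When the rule stops for every $s$, it generates an efficient plan. Each optimal initial segment of length $s$ begins an efficient plan, so it extends to an optimal initial segment of length $s+1$. No decision ever has to be revised.

## 5. Limits of the Existence Theorem

### 5.1. The Bounds Are Attained

Consider a plant and a market. In period $n\ge2$ the plant produces at a nondecreasing convex cost $f_n$. It can send up to $u_{n-1}$ units to the market at once, by express, at a nondecreasing convex cost $c_n$. Units that it stocks reach the market in the next period. Demand is $u_{n-1}$, shortfalls are bought at price $\gamma$, and scrapping is free. Thus $m=1$ and

$$g_n(a,b)=\min_{0\le q\le u_{n-1}}\big[c_n(q)+f_n(q+b)+\gamma(u_{n-1}-a-q)^+\big].\tag{8}$$

This network satisfies (A0) and (A1), and it stocks no unit for more than one period. The terminal costs used below are linear. They arise from ordinary continuations in which stock replaces purchases at a given price in period $t+1$.

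**LEMMA 8.** *For $1\le n\le t$, let $k_n\in\{0,\dots,u_n-1\}$, and let $\pi_n$ be numbers such that $\mu_{n+1}=(\pi_n+\sigma)/\alpha$ lies in $[0,\gamma]$. Suppose that, for $2\le n\le t$,*

*(i) express unit number $u_{n-1}-k_{n-1}$ has marginal cost $\mu_n-\pi_n$;*

*(ii) $\pi_n$ is a subgradient of $f_n$ at $u_{n-1}-k_{n-1}+k_n$.*

*Then on $[1,t]$, with $\theta=\mu_{t+1}$, the function $W^\theta(a)+(\pi_1+\sigma)a$ is minimized at both $k_1$ and $k_1+1$.*

PROOF. Bound the three terms of (8) from below by supporting lines of slopes $\mu_n-\pi_n$, $\pi_n$ and $\mu_n$. The terms in $q$ cancel, leaving

$$g_n(a,b)\ge\text{const}-\mu_na+\pi_nb.$$

Taking $q=u_{n-1}-a$ gives equality at $(k_{n-1},k_n)$ and at $(k_{n-1}+1,k_n+1)$. Add the carrying charges, discount, and sum. The linear terms telescope against the terminal cost, leaving $-(\pi_1+\sigma)x_1$. Both plans $(k_n)$ and $(k_n+1)$ attain the resulting bound. □

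We also use a *twin network*. It consists of two independent copies of (8) with $u_1=1$, joined in period 1 by $X_0=\{0\}$ and $g_1(0,b)=\gamma(\bar b-1)^+$. So one free unit is available for either copy.

Suppose that, for every $t$, Lemma 8 applies with two different values of $\pi_1\in(0,\gamma)$. Give the two corresponding terminal costs to the two copies. Stocking a copy gains its value of $\pi_1$, and stocking both costs $\gamma$. The unique optimal first decision is therefore to stock only the copy with the larger $\pi_1$. Interchanging the terminal costs reverses this decision, so $\sigma\in E_1$.

**THEOREM 3.** *There are convex production networks with nonnegative costs, satisfying (A0) and (A1), of each of the following kinds.*

*(a) For any integer $U\ge1$ and $\alpha=1$: $U_n=U$ for $n\ge1$, the data are stationary from period 2, and $E=\{1,\dots,U\}$.*

*(b) For any $0<d<\infty$ and $\alpha=1$: $\log U_n/\log n\to d$, and $E\cap(0,\infty)$ has Hausdorff dimension $d/(1+d)$.*

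*(c) For any $\alpha<1$ and $\gamma>1$: $U_n=2$ for $n\ge1$, and $E$ contains the open interval of length $(1-\alpha)(\gamma-1)$ with right endpoint $\alpha$.*

PROOF. (a) In (8) take $u_n=U$, $\gamma=U+2$, $f_n(x)=\gamma(x-U)^+$, and express marginal costs $1,2,\dots,U$. Let $X_0=\{0\}$ and $g_1(0,b)=b$.

For $\sigma\in\{1,\dots,U\}$, Lemma 8 applies with $k_n=k=U-\sigma$ and any constant $\pi_n=\pi\in[0,2]$. The first decision minimizes

$$\big[W^\theta(a)+(\pi+\sigma)a\big]+(1-\pi)a.$$

All minimizers are at most $k$ when $\pi=0$, and at least $k+1$ when $\pi=2$. Since $t$ is arbitrary, $\sigma\in E$. Theorem 1(b) shows that there are no other exceptional charges.

(b) Put $\rho=2^{-1-1/d}<1/2$ and $\gamma=5$. Choose integers $2\le n_1<n_2<\cdots$ with $n_i=\Theta(2^{i/d}/i^2)$. Choose $\kappa\in(0,1]$ so small that $\delta_i=\kappa\rho^i$ satisfies $n_i\delta_i\le2^{-i}/i^2$ for all $i$. Let $j(n)$ be the number of indices $i$ with $n_i\le n$, and set $u_n=2^{j(n)}$.

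For each sequence $\omega$ of zeros and ones, define

$$\sigma=1-\sum_i\omega_i\delta_i,\qquad k_n=\sum_{i\le j(n)}\omega_i2^{j(n)-i},\qquad\pi_n=1+\sum_i\omega_iv_{in},$$

where $v_{in}=2^{-i}/i+(n_i-n)^+\delta_i$. These charges form a self-similar Cantor set in $(0,1]$ of dimension $\log2/\log(1/\rho)=d/(1+d)$. Also $\pi_n\in[1,3]$ and $\mu_{n+1}\in[1,4]$. We now choose costs, independent of $\omega$, for which (i) and (ii) hold for every $\omega$.

First,

$$\mu_{n+1}-\pi_{n+1}=1-\sum_{i\le j(n)}\omega_i\delta_i.$$

The right side is positive, depends only on $k_n$, and decreases in $k_n$ because $\rho<1/2$. Take it as the marginal cost of express unit number $u_n-k_n$ in period $n+1$. This defines an increasing convex $c_{n+1}$ satisfying (i).

If $n$ is not one of the $n_i$, then $k_n=k_{n-1}$, and we take $f_n(x)=\gamma(x-u_{n-1})^+$.

If $n=n_j$, then $k_n=2k_{n-1}+\omega_j$, so the production level in (ii) is $u_{n-1}+k_{n-1}+\omega_j$. For every $l\ge1$,

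$$\sum_{i>l}v_{in}\le\sum_{i>l}2^{-i}\Big(\frac1i+\frac1{i^2}\Big)<\frac{2^{-l}}{l}\le v_{ln}.$$

Hence the sets of values of $\pi_n$ corresponding to $k_n=0,1,\dots,u_n-1$ occur in increasing order, with gaps between them. Let the first $u_{n-1}$ units of production be free. For $0\le k<u_{n-1}$, give unit number $u_{n-1}+k+1$ a marginal cost inside the gap between $k_n=2k$ and $k_n=2k+1$. Let all further units cost $\gamma$.

In both cases $f_n$ is convex, and $\pi_n$ lies in the interior of the subdifferential in (ii). For any fixed $t$, we may therefore add a small constant to all the $\pi_n$ and retain the hypotheses of Lemma 8. In the twin network the entire Cantor set is exceptional. Its total capacity $2^{j(n)+1}$ has growth exponent $d$, and Theorem 1(a) gives the matching upper bound on the dimension.

(c) Use the twin network with $u_n=1$ in each copy, $c_n(q)=q$ and $f_n(x)=\gamma(x-1)^+$. For $\sigma$ in the stated interval, $\pi=(\alpha-\sigma)/(1-\alpha)$ lies in $(0,\gamma-1)$. Take $k_n=0$ and $\pi_n=\pi+\alpha^{1-n}\zeta$. Then $\mu_n=\pi_n+1$, and for each $t$ Lemma 8 applies for all sufficiently small $|\zeta|$. □

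Part (c) shows that discounting, on which the general existence theorems rely, can turn isolated failures into an interval of them.

### 5.2. The Class of Plant Costs Is Maximal

Theorem 1 covers networks containing any number of plants with M♮-convex costs. We close by showing that no other plant cost on a box can be admitted. The statement is modeled on the maximal domain theorem of Gul and Stacchetti (1999). The proof reduces to the familiar dependence of undiscounted lot sizing on the phase of the production cycle (see Chand et al. 1990).

**THEOREM 4.** *Let $G$ be a real function on a finite box in $\mathbb Z^l$ that is not M♮-convex, and let $\alpha=1$. There is a network with convex arc costs and one plant of cost $G$ for which $E$ contains an interval of positive charges. The network satisfies (A1), has $U_n=1$ for $n\ge1$, and is stationary from period 2.*

PROOF. Call two vectors *neighbors* if they differ by $\pm e_i$ or by $e_i-e_j$. We use the single improvement characterization (Murota 2003, Theorem 6.24). It states that $G$ is M♮-convex if and only if the following holds for every $\tilde G$ obtained from $G$ by adding a linear function: whenever $\tilde G(z')<\tilde G(z)$, some neighbor $w$ of $z$ in the box spanned by $z$ and $z'$ has $\tilde G(w)<\tilde G(z)$.

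Take $\tilde G,z,z'$ violating this property. On the box spanned by $z$ and $z'$, the function $\|w-z\|_1$ is affine. Let $\lambda>0$ be the least number for which $z$ minimizes $\tilde G(w)+\lambda\|w-z\|_1$ on that box. There is then another minimizer, and no neighbor of $z$ is a minimizer. Choose another minimizer nearest to $z$. It and $z$ are the only minimizers in the box $B$ that they span.

Since these two points are not neighbors, we can name them $z^0,z^1$ so that the positive components of $z^1-z^0$ sum to at least 2. For $w\in B$, let $Y(w)\ge0$ be the sum of $w_i-z^0_i$ over those components.

We have found an affine modification of $G$ that vanishes at $z^0$ and $z^1$ and is at least some $K>0$ elsewhere on $B$. Add $KY(w)/Y(z^1)$ to it. The cost is now $0$ at $z^0$, $K$ at $z^1$, and at least $K$ elsewhere. So the cheapest way to obtain $Y\ge1$ costs $K$, and so does the cheapest way to obtain $Y\ge2$.

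The restriction to $B$ and the linear terms can be imposed by bounds and linear costs on the arcs incident to the plant. Route the $Y$ units to one node, and send all other deliveries to or from the outside. Give this node unit demand, unit storage capacity and free scrapping. Up to a constant, for $n\ge2$,

$$g_n(1,0)=0,\qquad g_n(0,0)=g_n(0,1)=g_n(1,1)=K.$$

Thus (A1) holds with $\gamma=K$. Let $X_0=\{0\}$ and $g_1(0,b)=Kb/2$, and take $0<\sigma<K/2$.

If a unit of stock is worth $p\in[0,K]$ at the end of period $n\ge2$, then by (3) it is worth $K-(p-\sigma)^+$ one period earlier. This map interchanges $\sigma$ and $K$. For any horizon, the terminal values $\theta=\sigma$ and $\theta=K$ therefore give the values $\sigma$ and $K$, in some order, at the end of period 1. Stocking a unit in period 1 costs $\sigma+K/2$, which lies strictly between them. The two terminal values give opposite first decisions, so $(0,K/2)\subseteq E$. □
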